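# Games for Uncountable Models

Claude

*Autonomous unpublished manuscript*

### Analytic Calculi for Magidor–Malitz and Stationary Ramsey Quantifiers

**Abstract.** In the semantic game for Magidor–Malitz logic, a single move is an uncountable set. We lift this game to a game for validity whose winning strategies are finite. They form a cut-free calculus with the subformula property, which is sound in ZFC and complete under Jensen's principle $\diamondsuit$. Over structures of size at most $\aleph_1$, the same calculus covers stationary logic, where it is complete in ZFC, and a quantifier asserting the existence of a stationary homogeneous set, where it is complete under $\diamondsuit^*$. The key is a form of backtracking that renames part of the position.

**Keywords:** Game semantics · generalized quantifiers · Magidor–Malitz logic · cut-free calculi.

## 1 Introduction

Hintikka's game [7] explains truth in a model as the existence of a winning strategy for *Me* against *You*. To pass from truth to validity, one can let *Me* play without seeing the model and, in return, allow *Me* to keep backup copies of positions. Fermüller and Metcalfe [4] used such *disjunctive states* for Łukasiewicz logic. Freiman [5] carried the method over to hybrid logic, where a player may have infinitely many options, and proposed to develop it into a general way of obtaining analytic calculi. A further application is given in [6].

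The lifting in [5] rests on two facts: it suffices to consider countable, named models, and *Your* best move is a fresh name. As noted there, the resulting calculus is essentially a fragment of the first-order sequent calculus. We ask whether the method can reach logics beyond first-order logic, where countable models no longer suffice.

The natural test cases are Keisler's logic of "uncountably many" [9], stationary logic [3], and the logic of Magidor and Malitz [12], which can say that a formula has an uncountable homogeneous set. All three have Hilbert-style completeness theorems, the last under $\diamondsuit$; see [8] for a survey. Szabo [14] published a cut-free labelled calculus for stationary logic, and Gentzen-style systems for unary generalized quantifiers are studied in [2, 11]. We know of no earlier cut-free calculus for Magidor–Malitz logic.

We treat these logics as fragments of a logic with one quantifier $\mathsf H$, "there is a stationary homogeneous family", over structures of size at most $\aleph_1$. For each of the three logics above, this size restriction does not change validity. Our main result is a finitary cut-free calculus that is sound in ZFC and complete

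1. for stationary logic and Keisler's logic, in ZFC;
2. for these together with the Magidor–Malitz quantifiers, under $\diamondsuit$;
3. for the full logic, under $\diamondsuit^*$.

In view of [14], our claim of novelty concerns 2 and 3. For 3 we know of no earlier completeness theorem of any kind.

The difficulty is that an uncountable set, chosen by *Me*, has to be described in finitely many moves. We give every name a *level* and let *Me* duplicate the whole position while renaming all names from some level upwards. The only uncountable sets *I* ever need are then the sets of copies of a name.

Several ideas are borrowed. Duplicating a final segment is the operation behind Shelah's two-cardinal identities [13], Velleman's $\omega$-morasses [16] and Todorčević's construction schemes [15]. Our countermodels are unions of chains of end extensions, as in [3, 9], and guessed homogeneous sets are prevented from growing, as in [12]. Those constructions use elementary extensions, and hence arbitrary formulas. Ours uses only subformulas of the given sentences.

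Section 2 introduces the logic and Section 3 its semantic game. Section 4 contains the game for validity and the main theorem. Section 5 turns the game into a calculus.

## 2 Preliminaries

Fix a countable relational signature, element variables $x,y,\dots$ and set variables $s,s',\dots$. *Literals* are the formulas $R(\bar x)$, $x=y$, $x\in s$ and their negations. Formulas are given by

$$\phi ::= \text{literal}\mid \phi\wedge\phi\mid\phi\vee\phi\mid\forall x\,\phi\mid\exists x\,\phi\mid \mathsf H z_1\dots z_n\,\phi\mid \overline{\mathsf H} z_1\dots z_n\,\phi .$$

Here $n\ge1$, and the $z_i=(s_i,x_{i1},\dots,x_{ik})$ are disjoint lists of distinct variables with a common *width* $k\geq 0$. Negation is defined by duality.

A *model* is a non-empty structure $M$ of size at most $\aleph_1$. Set variables take countable subsets of $M$ as values. A *filtration* of a set is an increasing $\omega_1$-sequence of countable subsets that is continuous at limits and exhausts the set. Fix a filtration $(M_\alpha)$ of $M$. A *stationary family* of width $k$ is a sequence $(t_\alpha)_{\alpha\in S}$, where $S\subseteq\omega_1$ is stationary and

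$$t_\alpha=(M_\alpha,\bar c_\alpha),\qquad \bar c_\alpha\in(M\setminus M_\alpha)^k .$$

The new truth conditions are:

- $M\models\mathsf H\bar z\,\phi$ iff some stationary family satisfies $\phi(t_{\alpha_1},\dots,t_{\alpha_n})$ for all $\alpha_1<\dots<\alpha_n$ in $S$.
- $M\models\overline{\mathsf H}\bar z\,\phi$ iff every stationary family satisfies $\phi(t_{\alpha_1},\dots,t_{\alpha_n})$ for some $\alpha_1<\dots<\alpha_n$ in $S$.

Any two filtrations agree on a club, so the choice of filtration does not matter.

For $n=1$ and $k=0$ we get the quantifiers $\mathrm{stat}\,s$ and $\mathrm{aa}\,s$ of stationary logic. The Magidor–Malitz formula $Q^n x_1\dots x_n\,\phi$ says that $\phi$ holds of all $n$-tuples from some uncountable set $X$, and $Q^1$ is Keisler's quantifier. We identify this formula with

$$\mathsf H (s_1,x_1)\dots(s_n,x_n)\bigwedge_{\pi:\{1,\dots,n\}\to\{1,\dots,n\}}\phi(x_{\pi 1},\dots,x_{\pi n}),$$

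where the $s_i$ are new. The two are equivalent: given $X$, pick $c_\alpha\in X\setminus M_\alpha$, and given a family, put $X=\{c_\alpha:\alpha\in S\}$. When the $s_i$ do occur, $\mathsf H$ can say, for instance, that an $\omega_1$-tree has an antichain meeting stationarily many of its levels.

**Lemma 1** ([3, 12]). *If a countable theory of stationary logic, or of Magidor–Malitz logic, is satisfied by a structure of any size, then it is satisfied by one of size at most $\aleph_1$.*

We use standard facts on clubs and stationary sets [10], and the diamond principles in the following form. Let $W$ be a set of size $\aleph_1$ with a filtration $(W_\alpha)$. Under $\diamondsuit$ there are countable families $\mathcal A_\alpha\subseteq\mathcal P(W_\alpha)$ such that, for every $Y\subseteq W$, the set

$$\{\alpha: Y\cap W_\alpha\in\mathcal A_\alpha\}$$

is stationary. Under $\diamondsuit^*$ the families can be chosen so that this set always contains a club. Both principles hold in the constructible universe, and both can be forced.

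We distinguish three languages, each with its hypothesis.

| Language | Restriction on $\mathsf H$ and $\overline{\mathsf H}$ | Hypothesis |
|---|---|---|
| $\mathcal L_1$ | $n=1$ | none |
| $\mathcal L_2$ | if $n\ge2$, then $s_1,\dots,s_n$ are not free in $\phi$ | $\diamondsuit$ |
| $\mathcal L_3$ | none | $\diamondsuit^*$ |

Stationary logic and Keisler's logic lie in $\mathcal L_1$. Magidor–Malitz logic lies in $\mathcal L_2$.

## 3 A Game for Truth

The states of the semantic game over $M$ are sentences with parameters. As negation occurs only in literals, *I* am always the proponent.

- At $\phi\vee\psi$, *I* choose a disjunct. At $\phi\wedge\psi$, *You* choose a conjunct.
- At $\exists x\,\phi$, *I* choose a value for $x$. At $\forall x\,\phi$, *You* do.
- At $\mathsf H\bar z\,\phi$, *I* choose a stationary family $(t_\alpha)_{\alpha\in S}$, and *You* choose $\alpha_1<\dots<\alpha_n$ in $S$. Play continues at $\phi(t_{\alpha_1},\dots,t_{\alpha_n})$.
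- At $\overline{\mathsf H}\bar z\,\phi$, the same happens with the players exchanged.
- At a literal, *I* win iff it is true.

A player who cannot move loses.

**Proposition 2.** *I have a winning strategy at $\phi$ iff $M\models\phi$.*

*Proof.* By induction on $\phi$. At $\mathsf H\bar z\,\psi$, *I* can win iff there is a stationary family such that *I* can win at $\psi(t_{\alpha_1},\dots,t_{\alpha_n})$ for all increasing indices. By the induction hypothesis, this is the truth condition. The other cases are alike. ∎

## 4 A Game for Validity

We now replace the objects chosen by the players with names. Let $L$ be a linear order with least element $0$. Its members are called *levels*. In the game $L=\mathbb N$; other orders will appear in the proof.

Fix a countably infinite set of symbols. For each symbol $a$ and level $\lambda$ there is an *element name* $a^\lambda$. For each $\lambda>0$ there is one *set name* $s^\lambda$. Intuitively, $s^\lambda$ is the set of all elements of level below $\lambda$. We write $\ell(e)$ for the largest level in an expression $e$, with $\ell(e)=0$ if $e$ contains no names.

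A *sample* of width $k$ is a list $t=(s^\lambda,u_1,\dots,u_k)$ whose element names $u_i$ have level at least $\lambda$. We call $\lambda$ its *base*, and write $t<t'$ if $\ell(t)$ is below the base of $t'$. Samples substituted for variable lists are always understood to have the right width.

There are two kinds of *claims*:

- sentences, possibly containing names;
- *markers* $[\chi]t$, where $\chi$ is a sentence $\overline{\mathsf H}\bar z\,\phi$ and $t$ is a sample all of whose names have the same level, which exceeds $\ell(\chi)$.

A marker records that *You* have presented $t$ as a member of the family with which *You* would refute $\chi$. Strictly increasing maps on levels that fix $0$ act on names, samples and claims in the obvious way.

Fix an element name $o$ of level $0$. An element name is *available* in a set $D$ of claims if it is $o$ or occurs in $D$. Let $\approx$ be the least equivalence relation on element names such that $u\approx v$ whenever $(u\ne v)\in D$. We call $D$ *closed* if one of the following holds:

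- **(C1)** $u\approx v$ for two names of different levels;
- **(C2)** $(u=v)\in D$ and $u\approx v$;
- **(C3)** $R(\bar u),\neg R(\bar v)\in D$ and $\bar u\approx\bar v$;
- **(C4)** $(u\in s^\lambda)\in D$ with $\ell(u)<\lambda$, or $(u\notin s^\lambda)\in D$ with $\ell(u)\ge\lambda$.

A *disjunctive state* $(D,m)$ consists of a *height* $m\ge1$ and a finite set $D$ of claims with levels at most $m$. For $1\le j\le m$, put $d=m-j+1$. The *shift at $j$* is the map

$$\sigma(i)=i\quad(i<j),\qquad\sigma(i)=i+d\quad(i\ge j).$$

Let $T$ be a countable set of sentences without names. The game $\mathbf{DG}(T)$ starts at $(\emptyset,1)$. In each round *I* select one of the following moves. Claims are only ever added, and the height changes only where stated.

- **$(T)$** Add a member of $T$.
- **$(\vee)$** For $\phi\vee\psi\in D$, add $\phi$ and $\psi$.
- **$(\wedge)$** For $\phi\wedge\psi\in D$, add the conjunct that *You* choose.
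- **$(\exists)$** For $\exists x\,\phi\in D$ and an available name $u$, add $\phi(u)$.
- **$(\forall)$** For $\forall x\,\phi\in D$, take a symbol $a$ used in no available name. *You* choose $j\le\ell(\forall x\,\phi)$, and $\phi(a^j)$ is added.
- **(New)** For $\chi=\overline{\mathsf H}\bar z\,\phi\in D$, add $[\chi](s^{m+1},a_1^{m+1},\dots,a_k^{m+1})$, with distinct symbols $a_i$. The height becomes $m+1$.
- **(Use)** For $\chi=\overline{\mathsf H}\bar z\,\phi$ and $[\chi]t_1,\dots,[\chi]t_n\in D$ with $t_1<\dots<t_n$, add $\phi(t_1,\dots,t_n)$.
- **(Dup)** For the shift $\sigma$ at some $j$, add $\sigma D$. The height becomes $m+d$.
- **$(\mathsf H)$** For $\chi=\mathsf H z_1\dots z_n\,\phi\in D$, take a sample $t$ with base $j$, where $\ell(\chi)<j\le m$, whose element names occur in $D$. With $\sigma$ the shift at $j$, add
$$\sigma D,\ \dots,\ \sigma^{n-1}D\quad\text{and}\quad\phi(t,\sigma t,\dots,\sigma^{n-1}t).$$
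The height becomes $m+(n-1)d$.

*I* win as soon as $D$ is closed. *You* win all infinite runs.

**Example 3.** The following sentence is valid by Fodor's lemma:

$$\mathrm{aa}\,s\,\forall x\forall y\,(x\in s\vee y\notin s\vee\neg Rxy)\ \vee\ \exists y\exists x\exists x'\,(Rxy\wedge Rx'y\wedge x\ne x').$$

After (New) and (Use), the set variable is named $s^2$. To avoid (C4), *You* must answer $\forall x$ with some $a^2$ and $\forall y$ with some $b^i$, where $i<2$. *I* thus obtain the claim $\neg R(a^2,b^i)$. Then (Dup) at $2$ adds $\neg R(a^3,b^i)$. *I* instantiate $y,x,x'$ with $b^i,a^2,a^3$, and each of the three conjuncts closes the state.

Without (Dup), *I* cannot win, however often *I* return to old claims. *You* answer $\forall x$ at the level of the set name, and $\forall y$ at level $0$. *You* regard distinct names as distinct elements, and $R(u,v)$ as true exactly when $v$ was introduced in answer to a claim about $u$. Each $v$ then has at most one such $u$, so *You* can always choose a false conjunct. Ordinary backtracking, as in [5], is therefore not enough here.

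Call $T$ *disjunctively valid* if every model satisfies some member of $T$. By Proposition 2, this says that over every model *I* can win the semantic game for some member of $T$.

**Theorem 4.** *Let $T$ be a countable set of sentences.*

1. *If I have a winning strategy in $\mathbf{DG}(T)$, then $T$ is disjunctively valid.*
2. *The converse holds if $T\subseteq\mathcal L_1$, or if $T\subseteq\mathcal L_2$ and $\diamondsuit$ holds, or if $\diamondsuit^*$ holds.*

We prove part 1 now and part 2 in the next subsection.

*Proof (of Theorem 4, part 1).* Suppose that every member of $T$ is false in $M$. We give *You* an invariant that excludes closed states.

A *block* is a pair $b=(\alpha,v)$, where $\alpha<\omega_1$ and $v$ is a finite partial map from symbols to $M\setminus M_\alpha$. Consider a sequence $(v_0,b_1,\dots,b_m)$, where $v_0$ is a finite partial map from symbols to $M$ and $b_j=(\alpha_j,v_j)$. It interprets $a^j$ as $v_j(a)$ and $s^j$ as $M_{\alpha_j}$. It is *orderly* if the $\alpha_j$ increase strictly and each $M_{\alpha_j}$ contains the values of $v_0,\dots,v_{j-1}$.

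For every false sentence $\overline{\mathsf H}\bar z\,\phi$ with parameters in $M$, fix a stationary family on whose increasing tuples $\phi$ always fails. A marker $[\chi]t$ with base $j$ counts as *false* if $\chi$ is false and the value of $t$ is the member with index $\alpha_j$ of the family fixed for $\chi$. In particular, $\alpha_j$ must be an index of that family.

A sequence *falsifies* $D$ if it is orderly, interprets all available names, and makes every claim in $D$ false. Write $\mathsf S b\,\Psi$ if, for stationarily many $\alpha$, some block $b=(\alpha,v)$ satisfies $\Psi$. *Your* invariant is

$$\exists v_0\,\mathsf S b_1\cdots\mathsf S b_m\ \big((v_0,b_1,\dots,b_m)\text{ falsifies }D\big).\tag{$*$}$$

We use three standard facts.

- **(S1)** Under $\mathsf S b$, one may require $\alpha$ to lie in a club that depends on the earlier choices. Hence orderliness can always be arranged.
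- **(S2)** $\mathsf S b$ distributes over finite disjunctions.
- **(S3)** $\mathsf S b\,\exists c\in M_\alpha\,\Psi$ implies $\exists c\,\mathsf S b\,\Psi$. This is Fodor's lemma.

The initial state satisfies $(*)$. A closed state does not: a falsifying sequence gives equal values to $\approx$-equivalent names, gives different values to names of different levels, and makes $u\in s^j$ true iff $\ell(u)<j$.

The moves $(T)$, $(\vee)$, $(\exists)$ and (Use) add claims that are false under every sequence falsifying $D$. For $(\wedge)$, (S2) gives *You* a conjunct that preserves $(*)$. For (New), the family fixed for $\chi$ supplies the additional quantifier $\mathsf S b_{m+1}$.

*The move $(\forall)$.* Let $l=\ell(\forall x\,\phi)$. The falsity of $\forall x\,\phi$ depends only on $v_0,b_1,\dots,b_l$. So in $(*)$ we can insert a quantifier $\exists c$ directly after these entries and require $\phi(c)$ to be false. By (S2) and (S3),

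$$\mathsf S b\,\exists c\,\Psi\quad\text{implies}\quad \mathsf S b\,\exists c\notin M_\alpha\,\Psi\quad\text{or}\quad\exists c\,\mathsf S b\,\Psi .$$

Apply this to $b_l,b_{l-1},\dots$ in turn, moving the disjunctions to the front by (S2). We find $j\le l$ such that $c$ is chosen together with $v_j$, and lies outside $M_{\alpha_j}$ if $j>0$. *You* choose this $j$. Putting $v_j(a)=c$ and using (S1) restores $(*)$.

*The move (Dup).* Let the shift be at $j$. Fix a prefix $(v_0,b_1,\dots,b_{j-1})$ for which the rest of $(*)$ holds. For a sequence $w$ of $d$ blocks, let $\Phi(w)$ say that the prefix followed by $w$ falsifies $D$. Writing $\mathsf S w$ for $d$ successive quantifiers, we have $\mathsf S w\,\Phi(w)$. Hence $\mathsf S w_1\mathsf S w_2\,(\Phi(w_1)\wedge\Phi(w_2))$. By (S1), this gives $(*)$ for $D\cup\sigma D$.

*The move $(\mathsf H)$.* Fix a prefix and $\Phi$ as before. Since $\ell(\chi)<j$, the prefix alone makes $\chi$ false. Let $t(w)$ be the value of $t$ under $w$. Let $\Theta(w_1,\dots,w_n)$ say that every $\Phi(w_i)$ holds and that $\phi(t(w_1),\dots,t(w_n))$ is false. By (S1), it suffices to prove $\mathsf S w_1\cdots\mathsf S w_n\,\Theta$.

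Suppose this fails. Unwinding the negation gives a club $C(p)$ for each sequence $p$ of fewer than $nd$ blocks, with the following property: $\Theta$ fails whenever the ordinal of each block lies in $C(p)$, where $p$ is the sequence of blocks preceding it.

Let $S_0$ be the stationary set of those $\alpha$ for which some block $b^\alpha=(\alpha,v)$ satisfies

$$\mathsf S b_{j+1}\cdots\mathsf S b_m\,\Phi(b^\alpha,b_{j+1},\dots,b_m).$$

By recursion on $\alpha\in S_0$, extend $b^\alpha$ to a sequence $w^\alpha$ satisfying $\Phi$, as follows. Let $E_\alpha$ be the countable set of concatenations of fewer than $n$ sequences $w^\beta$ with $\beta<\alpha$. When an initial part $q$ of $w^\alpha$ has been chosen, choose the next block so that the remaining $\mathsf S$-statement stays true and its ordinal lies in the club $\bigcap_{p\in E_\alpha}C(pq)$.

By diagonal intersection, the set

$$S=\{\alpha\in S_0:\alpha\in C(p)\text{ for all }p\in E_\alpha\}$$

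is stationary. For $\alpha_1<\dots<\alpha_n$ in $S$, the sequence $w^{\alpha_1}\cdots w^{\alpha_n}$ respects all the clubs. So $\Theta$ fails for it, and $\phi(t(w^{\alpha_1}),\dots,t(w^{\alpha_n}))$ is true.

As $t$ has base $j$ and $w^\alpha$ is orderly, $t(w^\alpha)$ consists of $M_\alpha$ and elements outside $M_\alpha$. Thus $(t(w^\alpha))_{\alpha\in S}$ is a stationary family witnessing $\chi$, a contradiction. ∎

### The best way to play

We describe a strategy that eventually makes every useful move. If it fails, the resulting run is a countable object, which we then stretch to a countermodel in $\omega_1$ steps.

A *diagram* $\mathfrak D=(L,\Delta)$ consists of an order $L\neq\{0\}$ of levels and a set $\Delta$ of claims with levels in $L$. A *piece* of it is a pair $P=(F,\Gamma)$ of finite sets, where $0\in F\subseteq L$ and $\Gamma\subseteq\Delta$ has its levels in $F$. A sample is a *sample of $P$* if its base lies in $F$ and its element names occur in $\Gamma$. Samples of a diagram are defined in the same way.

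Let $0<\lambda\in F$. A *$\lambda$-copy* of $P$ in a piece or diagram $(F',\Gamma')$ is a strictly increasing map $f:F\to F'$ that is the identity below $\lambda$ and satisfies $f\Gamma\subseteq\Gamma'$.

**Definition 5.** A piece $P'=(F',\Gamma')$ *settles* $P=(F,\Gamma)$ if it contains $P$ and the following hold.

- **(D1)** $\Gamma'$ contains both disjuncts of every disjunction in $\Gamma$, a conjunct of every conjunction in $\Gamma$, and an instance of every $\forall x\,\phi\in\Gamma$. It contains $\phi(u)$ whenever $\exists x\,\phi\in\Gamma$ and $u$ is available in $\Gamma$.
- **(D2)** For $\chi=\overline{\mathsf H}\bar z\,\phi\in\Gamma$, the set $\Gamma'$ contains a marker for $\chi$. It contains $\phi(t_1,\dots,t_n)$ whenever $[\chi]t_1,\dots,[\chi]t_n\in\Gamma$ and $t_1<\dots<t_n$.
- **(D3)** For $0<\lambda\in F$, there is a $\lambda$-copy $f$ of $P$ in $P'$ with $f(\lambda)>\max F$.
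- **(D4)** For $\chi=\mathsf H z_1\dots z_n\,\phi\in\Gamma$ and every sample $t$ of $P$ with base $\lambda>\ell(\chi)$, there are $\lambda$-copies $f_1=\mathrm{id},f_2,\dots,f_n$ of $P$ in $P'$ with $f_i(\max F)<f_{i+1}(\lambda)$ for $i<n$ and $\phi(f_1t,\dots,f_nt)\in\Gamma'$.

A diagram is *saturated* if no piece is closed and every piece is settled by some piece.

Being closed and settling are invariant under increasing renamings of levels that fix $0$. Moreover, a piece that settles $P$ settles every piece contained in $P$.

**Construction of the strategy.** *I* play in phases. If a phase begins at $(D,m)$, *I* first add the next member of $T$, if there is one. *I* then play until the state settles $(\{0,\dots,m\},D)$. There are finitely many requirements, and each is met by one move. For (D3) and (D4), the moves are (Dup) and $(\mathsf H)$, and the copies are restrictions of powers of the shift. The union of the states of an infinite run is therefore saturated, which proves the following.

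**Lemma 6.** *If this strategy is not winning, there is a saturated diagram $(\mathbb N,\Delta)$ with $T\subseteq\Delta$. All its sentences are instances of subformulas of members of $T$.*

We next isolate the step that destroys homogeneous families. Fix a saturated diagram $\mathfrak D=(L,\Delta)$.

A *condition* is a pair $(P,\lambda)$, where $P=(F,\Gamma)$ is a piece and $0<\lambda\in F$. We call $\lambda$ its *cut* and $\{\mu\in F:\mu<\lambda\}$ its *root*. An *arrow* $(P,\lambda)\to(P',\lambda')$ is a $\lambda$-copy $f$ of $P$ in $P'$ with $f(\lambda)=\lambda'$. Arrows compose.

Let $\chi=\mathsf H z_1\dots z_n\,\phi\in\Delta$, and let $Y$ be a set of samples of the width of $\chi$, with levels in $L$. We call $Y$ *$\chi$-free* if there are no $t_1<\dots<t_n$ in $Y$ with $\phi(t_1,\dots,t_n)\in\Delta$. It is *free* if it is $\chi$-free for some such $\chi$.

**Lemma 7.** *Let $Y$ be $\chi$-free. Let $(P,\lambda)$ be a condition that contains $\chi$, with $\ell(\chi)<\lambda$, and let $t$ be a sample of $P$ with base $\lambda$. Then there is an arrow $f:(P,\lambda)\to(P',\lambda')$ such that no $\lambda'$-copy $h$ of $P'$ in $\mathfrak D$ has $hft\in Y$.*

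*Proof.* Suppose not. Then $t$ has the width of $\chi$. Let $P^*=(F^*,\Gamma^*)$ settle $P$, and let $f_1,\dots,f_n$ be given by (D4) for $\chi$ and $t$. We construct strictly increasing maps $g_0,\dots,g_n:F^*\to L$ such that

- $g_i$ fixes the root of $(P,\lambda)$ and $g_i\Gamma^*\subseteq\Delta$;
- $g_if_rt\in Y$ for $1\le r\le i$.

Let $g_0$ be the identity. Given $g_{i-1}$, put $\lambda'=g_{i-1}f_i(\lambda)$. The map $g_{i-1}f_i$ is an arrow from $(P,\lambda)$ to $(g_{i-1}P^*,\lambda')$. By our supposition, some $\lambda'$-copy $h$ of $g_{i-1}P^*$ in $\mathfrak D$ has $hg_{i-1}f_it\in Y$. Put $g_i=hg_{i-1}$. The root of $(P,\lambda)$ and the samples $g_{i-1}f_rt$ with $r<i$ lie below $\lambda'$, so $h$ fixes them.

Now the samples $t_i=g_nf_it$ belong to $Y$ and satisfy $t_1<\dots<t_n$. Since $\phi(f_1t,\dots,f_nt)\in\Gamma^*$ and $g_n$ fixes the names in $\chi$, we get $\phi(t_1,\dots,t_n)\in\Delta$. This contradicts $\chi$-freeness. ∎

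A diagram $\mathfrak E$ is an *end extension* of $\mathfrak D=(L,\Delta)$ if it contains $\Delta$, has $L$ as an initial segment of its levels, and has a least level $\lambda^*$ outside $L$.

Let $Y$ be a set of samples of one fixed width, with levels in $L$. A sample $t$ with base $\lambda^*$ is *sealed* by a piece $P$ of $\mathfrak E$ if it is a sample of $P$ and no $\lambda^*$-copy $f$ of $P$ in $\mathfrak D$ has $ft\in Y$. We say that $\mathfrak E$ *seals* $(\mathfrak D,Y)$ if every sample of $\mathfrak E$ with base $\lambda^*$ and that width is sealed by some piece.

**Lemma 8.** *Let $\mathfrak D$ be a countable saturated diagram and $(P_0,\mu_0)$ a condition. Let $\mathcal Y$ be a countable family of free sets, and $\mathcal Z$ a countable family of pairs sealed by $\mathfrak D$. Then $\mathfrak D$ has a countable saturated end extension $\mathfrak E$, with least new level $\lambda^*$, such that*

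1. *some $\mu_0$-copy of $P_0$ in $\mathfrak E$ sends $\mu_0$ to $\lambda^*$;*
2. *$\mathfrak E$ seals $(\mathfrak D,Y)$ for every $Y\in\mathcal Y$;*
3. *$\mathfrak E$ seals every pair in $\mathcal Z$.*

*Every claim of $\mathfrak E$ is a renaming of a claim of $\mathfrak D$.*

*Proof.* Enumerate $\mathcal Y$, $\mathcal Z$ and the pieces of $\mathfrak D=(L,\Delta)$. For each $Y\in\mathcal Y$, fix $\chi_Y$ such that $Y$ is $\chi_Y$-free.

We build an infinite sequence of conditions and arrows, starting at $(P_0,\mu_0)$. Note that enlarging the piece while keeping the cut is an arrow. Round $r$ has four steps.

(a) Enlarge the current piece to a piece $P$ containing the $r$-th piece of $\mathfrak D$. Let $\lambda$ be the cut, and take $f$ as in (D3). Follow the arrow $f$ to $(P\cup fP,f(\lambda))$. The $r$-th piece now lies below the cut, and all later arrows fix it.

(b) Consider those of the first $r$ sets $Y\in\mathcal Y$ for which $\chi_Y$ belongs to the current piece and lies below the cut. For each of them, list the samples of the current piece that have the width of $\chi_Y$ and are based at the cut. Apply Lemma 7 to each listed pair in turn, carrying the remaining samples along the arrows.

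(c) Consider those of the first $r$ pairs $(\mathfrak D^-,Y)\in\mathcal Z$ for which the least level $\lambda^-$ outside $\mathfrak D^-$ is in the current root. Each sample of the current piece with base $\lambda^-$ and the width of $Y$ is sealed by some piece of $\mathfrak D$. Enlarge the current piece by these finitely many pieces.

(d) Enlarge the current piece to one that settles it.

Let $((F_i,\Gamma_i),\mu_i)_{i<\omega}$ be the resulting sequence. Let $L'$ be the direct limit of the orders $F_i$, with canonical increasing maps $g_i:F_i\to L'$. Arrows fix roots and send cuts to cuts, and by (a) the roots exhaust $L$. So we may identify $L$ with an initial segment of $L'$ in such a way that $g_i$ is the identity on the $i$-th root. The level $\lambda^*=g_i(\mu_i)$ does not depend on $i$ and is the least one outside $L$. Put

$$\mathfrak E=\Big(L',\ \bigcup_i g_i\Gamma_i\Big).$$

By (a), this is an end extension of $\mathfrak D$. The map $g_0$ witnesses 1.

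Every piece of $\mathfrak E$ is contained in $g_i(F_i,\Gamma_i)$ for all large $i$. Hence it is not closed, and by (d) it is settled. For the same reason, every sample of $\mathfrak E$ is the image of a sample of the current piece in all sufficiently late rounds.

For 2, let $t$ be a sample of $\mathfrak E$ with base $\lambda^*$ and the width of $\chi_Y$. In some round, step (b) applies Lemma 7 to $Y$ and the preimage of $t$. Say it produces the condition $(P_i,\mu_i)$. Then $g_iP_i$ seals $t$. Indeed, if $f$ were a $\lambda^*$-copy of $g_iP_i$ in $\mathfrak D$ with $ft\in Y$, then $fg_i$ would be a copy of the kind excluded by Lemma 7.

For 3, let $(\mathfrak D^-,Y)\in\mathcal Z$, and let $t$ be a sample of $\mathfrak E$ with base $\lambda^-$ and the width of $Y$. In some round, step (c) adds a piece $P$ sealing the preimage of $t$. The corresponding map $g_i$ is increasing and fixes all levels up to $\lambda^-$ in its domain. So composing with $g_i$ turns any $\lambda^-$-copy of $g_iP$ in $\mathfrak D^-$ into a $\lambda^-$-copy of $P$ in $\mathfrak D^-$. Therefore $g_iP$ seals $t$. ∎

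**Construction of the countermodel.** Assume one of the hypotheses of Theorem 4, part 2, and let $\mathfrak D_0$ be given by Lemma 6. We build a continuous chain $\mathfrak D_\alpha=(L_\alpha,\Delta_\alpha)$, $\alpha<\omega_1$, of countable saturated diagrams. Each is an end extension of the earlier ones, and $\lambda_\alpha$ denotes the least level outside $L_\alpha$.

By (D3), each step adds infinitely many levels. We may therefore take the underlying set of $L_\alpha$ to be the ordinal $\omega\cdot(1+\alpha)$, although its order need not be that of the ordinals. This allows two preparations.

- Assign pairwise disjoint stationary sets $S_\chi\subseteq\omega_1$ to the $\aleph_1$ sentences $\chi=\overline{\mathsf H}\bar z\,\phi$ with levels in the set $\omega_1$.
- Let $W$ be the set of finite lists of names with levels in $\omega_1$, and let $W_\alpha$ consist of those with levels in $\omega\cdot(1+\alpha)$. Take families $\mathcal A_\alpha$ as given by $\diamondsuit$ or $\diamondsuit^*$, according to the hypothesis. In the case of $\mathcal L_1$, put $\mathcal A_\alpha=\emptyset$.

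Given $\mathfrak D_\alpha$, let $\mathcal Y_\alpha$ consist of the members of $\mathcal A_\alpha$ that are free in $\mathfrak D_\alpha$. We obtain $\mathfrak D_{\alpha+1}$ from Lemma 8 with

$$\mathcal Y=\mathcal Y_\alpha,\qquad\mathcal Z=\{(\mathfrak D_\beta,Y):\beta<\alpha,\ Y\in\mathcal Y_\beta\}.$$

If $\alpha\in S_\chi$ for some $\chi\in\Delta_\alpha$, the initial condition is a piece containing a marker for $\chi$, cut at the base of that marker. Then $\Delta_{\alpha+1}$ contains a marker for $\chi$ with base $\lambda_\alpha$. Otherwise the initial condition is arbitrary.

At limits we take unions. Saturation and sealing are preserved because pieces are finite. The union $\mathfrak D=(L,\Delta)$ of the whole chain is thus saturated, and it seals $(\mathfrak D_\alpha,Y)$ whenever $Y\in\mathcal Y_\alpha$.

Let $M$ be the set of $\approx$-classes of names available in $\Delta$. Since (C1) fails, each class has a unique level. Let $R$ hold of the classes of $\bar u$ iff $\neg R(\bar v)\in\Delta$ for some $\bar v\approx\bar u$. Interpret an element name by its class, and $s^\lambda$ by the countable set of classes of level below $\lambda$. The values $M_\alpha$ of the names $s^{\lambda_\alpha}$ form a filtration of $M$.

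**Lemma 9.** *Every sentence in $\Delta$ is false in $M$.*

*Proof.* We use induction on the sentence. For literals, the assertion follows from the definition of $M$ and the failure of (C2)–(C4). For $\vee,\wedge,\exists$ and $\forall$, it follows from (D1).

Let $\chi=\overline{\mathsf H}\bar z\,\phi\in\Delta$. For all large $\alpha\in S_\chi$, there is a marker $[\chi]t_\alpha\in\Delta$ with base $\lambda_\alpha$. The values of these samples form a stationary family. By (D2), $\phi(t_{\alpha_1},\dots,t_{\alpha_n})\in\Delta$ for all increasing indices. These sentences are false by the induction hypothesis, so $\chi$ is false.

Let $\chi=\mathsf H z_1\dots z_n\,\phi\in\Delta$, and suppose that a stationary family $(M_\alpha,\bar c_\alpha)_{\alpha\in S}$ makes $\chi$ true.

If $s_1,\dots,s_n$ are not free in $\phi$, we may assume that $S$ is a club. To see this, replace $S$ by its set of limit points and $\bar c_\alpha$ by $\bar c_{\alpha'}$, where $\alpha'=\min(S\setminus\alpha)$. The map $\alpha\mapsto\alpha'$ is strictly increasing on the limit points, so the new family is again a witness.

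In every case, we may discard an initial segment of $S$ and assume that $\chi\in\Delta_\alpha$ for all $\alpha\in S$. Choose samples $t_\alpha$ of $\mathfrak D$, with base $\lambda_\alpha$, that name the members of the family. By the induction hypothesis,

$$\phi(t_{\alpha_1},\dots,t_{\alpha_n})\notin\Delta\quad\text{for all }\alpha_1<\dots<\alpha_n\text{ in }S.\tag{$\dagger$}$$

For $n=1$, this already contradicts (D4), since $f_1=\mathrm{id}$. So let $n\ge2$, and put $Y=\{t_\alpha:\alpha\in S\}$. By $(\dagger)$, the set $Y\cap W_\alpha$ is $\chi$-free in $\mathfrak D_\alpha$ for every $\alpha\in S$.

For a finite set $B\subseteq L$, consider pairs $(P,t)$ in which $P$ is a piece of $\mathfrak D$, the sample $t\in Y$ is a sample of $P$, and $B$ is the set of levels of $P$ below the base of $t$. Call two such pairs *similar* if an increasing bijection of their levels, fixing $B$, carries one onto the other. For each $B$ there are only countably many similarity classes. Since the chain is continuous, there is a club $C$ of ordinals $\alpha$ with this property: for every finite $B\subseteq L_\alpha$, each class has a member whose piece is a piece of $\mathfrak D_\alpha$.

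There is $\alpha\in S\cap C$ with $Y\cap W_\alpha\in\mathcal A_\alpha$. Under $\diamondsuit^*$, this holds because $S$ is stationary. For $\mathcal L_2$ under $\diamondsuit$, it holds because $S$ is a club. Hence $Y\cap W_\alpha\in\mathcal Y_\alpha$, and some piece $P$ seals $t_\alpha$ with respect to $(\mathfrak D_\alpha,Y\cap W_\alpha)$.

The levels of $P$ below $\lambda_\alpha$ lie in $L_\alpha$. As $\alpha\in C$, the pair $(P,t_\alpha)$ is similar to one inside $\mathfrak D_\alpha$. The similarity is a $\lambda_\alpha$-copy $f$ of $P$ in $\mathfrak D_\alpha$ with $ft_\alpha\in Y\cap W_\alpha$. This contradicts the choice of $P$. ∎

*Proof (of Theorem 4, part 2).* If *I* have no winning strategy, Lemma 6 applies and the construction above yields a model $M$. Since $T\subseteq\Delta$, Lemma 9 shows that every member of $T$ is false in $M$. ∎

## 5 From Strategies to Proof Systems

### 5.1 *Your* optimal choices

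In the semantic game, *You* choose elements, stationary families, and tuples from *My* families. Theorem 4, part 1, shows that *You* lose nothing by restricting these choices. An element can be a fresh name at one of finitely many levels. A family can be revealed one member at a time, each on a new top level. A tuple from *My* family can be $t,\sigma t,\dots,\sigma^{n-1}t$.

*You* thus have finitely many answers to each move. By König's lemma, every winning strategy for *Me* is a finite tree.

### 5.2 The proof system $\mathbf{DH}$

We write a disjunctive state as a sequent $\vdash_m D$, and use $D\langle\chi\rangle$ to indicate that $\chi\in D$. Figure 1 shows the calculus. The side conditions on names, samples and the shift $\sigma$ are those of the corresponding moves.

$$\frac{}{\vdash_m D}\ (V)\ \ D\text{ closed}\qquad\qquad\frac{\vdash_{m+d}D,\ \sigma D}{\vdash_m D}\ (\mathrm{Dup})$$

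$$\frac{\vdash_m D,\phi,\psi}{\vdash_m D\langle\phi\vee\psi\rangle}\ (\vee)\qquad\qquad\frac{\vdash_m D,\phi\qquad\vdash_m D,\psi}{\vdash_m D\langle\phi\wedge\psi\rangle}\ (\wedge)$$

$$\frac{\vdash_m D,\phi(u)}{\vdash_m D\langle\exists x\,\phi\rangle}\ (\exists)\qquad\qquad\frac{\vdash_m D,\phi(a^0)\quad\cdots\quad\vdash_m D,\phi(a^{\ell(\forall x\phi)})}{\vdash_m D\langle\forall x\,\phi\rangle}\ (\forall)$$

$$\frac{\vdash_{m+1}D,\ [\chi](s^{m+1},\bar a^{\,m+1})}{\vdash_m D\langle\chi\rangle}\ (\mathrm{New})\qquad\quad\frac{\vdash_m D,\ \phi(t_1,\dots,t_n)}{\vdash_m D\langle[\chi]t_1,\dots,[\chi]t_n\rangle}\ (\mathrm{Use})$$

$$\frac{\vdash_{m+(n-1)d}\ D,\ \sigma D,\ \dots,\ \sigma^{n-1}D,\ \phi(t,\sigma t,\dots,\sigma^{n-1}t)}{\vdash_m D\langle\mathsf H z_1\dots z_n\,\phi\rangle}\ (\mathsf H)$$

**Fig. 1.** The calculus $\mathbf{DH}$. In (New) and (Use), $\chi=\overline{\mathsf H}z_1\dots z_n\,\phi$.

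All side conditions are decidable, and there is no cut rule. In a proof of a sequent without names, every sentence is an instance of a subformula of the end sequent. The same is true of the sentences inside markers.

**Theorem 10.** *Let $D$ be a finite set of sentences without names. If $\vdash_1D$ is provable in $\mathbf{DH}$, then $D$ is disjunctively valid. The converse holds for $\mathcal L_1$ in ZFC, for $\mathcal L_2$ under $\diamondsuit$, and for $\mathcal L_3$ under $\diamondsuit^*$.*

*Proof.* Sentences without names are fixed by shifts and do not affect freshness. So in a winning strategy for $\mathbf{DG}(D)$, all moves $(T)$ can be made first. The rest of the strategy is a proof of $\vdash_1D$. Conversely, every such proof gives a winning strategy. Now apply Theorem 4. ∎

By Lemma 1, for sentences of stationary logic or of Magidor–Malitz logic, the theorem also describes validity over structures of arbitrary size.

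**Example 11.** Let $D$ consist of the sentences

$$\overline{\mathsf H}(s,x)\ x\ne x,\qquad\mathsf H(s,x)(s',y)\,\neg Exy,\qquad\exists x\exists y\exists z\,(Exy\wedge Exz\wedge Eyz).$$

For graphs, their disjunction says that an uncountable graph has an uncountable independent set or a triangle. Read from the root upwards, the proof runs as follows.

1. (New) introduces a name $a^2$.
2. $(\mathsf H)$ with $t=(s^2,a^2)$ adds $\neg E(a^2,a^3)$.
3. $(\mathsf H)$ with $t=(s^3,a^3)$ adds $\neg E(a^3,a^4)$. Its shift also turns the previous claim into $\neg E(a^2,a^4)$.
4. The third sentence is instantiated with $a^2,a^3,a^4$, and every branch closes by (C3).

**Corollary 12.** *The following hold in ZFC.*

1. *A sentence of $\mathcal L_3$ is provable in $\mathbf{DH}$ iff it is valid in every forcing extension, iff it is valid in the constructible universe.*
2. *Cut is admissible for sentences without names: if $\vdash_1D,\phi$ and $\vdash_1D,\neg\phi$ are provable, so is $\vdash_1D$.*
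3. *If $\diamondsuit^*$ holds, then $\mathcal L_3$ is countably compact, and every countable $\mathcal L_3$-theory that has a model in some forcing extension has a model.*

*Proof.* Proofs are finite objects, so provability is absolute. Soundness holds in every model of ZFC. Completeness holds in the constructible universe and in every forcing extension satisfying $\diamondsuit^*$. This gives 1.

For 2, apply soundness and then completeness inside the constructible universe.

For 3, suppose that a countable theory has no model, and let $T$ be the set of negations of its members. By Theorem 4, *I* have a winning strategy in $\mathbf{DG}(T)$. Being finite, it gives a proof of a finite subset of $T$. By soundness, the corresponding finite subtheory has no model, either here or in any forcing extension. ∎

**Remark 13.** Some hypothesis beyond ZFC is needed for $\mathcal L_2$ in Theorem 4. The argument just given derives countable compactness from that theorem, and Abraham and Shelah [1] showed that compactness can consistently fail for Magidor–Malitz logic.

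## 6 Conclusion and Future Work

The passage from semantic games to analytic calculi does not depend on countable models. With levels on names and a duplication move that shifts them, it yields one cut-free calculus for the logics considered here. The calculus is complete for stationary logic in ZFC, for the Magidor–Malitz quantifiers under $\diamondsuit$, and for stationary homogeneous families in structures of size at most $\aleph_1$ under $\diamondsuit^*$.

Our proof of cut admissibility is semantic and gives no explicit bound on the growth of proofs. A syntactic elimination procedure would be of interest. We have also not determined whether $\diamondsuit^*$ can be weakened to $\diamondsuit$ for $\mathcal L_3$. Finally, the shift reflects the combinatorics of $\omega_1$, and it is natural to ask which duplication moves correspond to larger cardinals.

## References

1. Abraham, U., Shelah, S.: A $\Delta^2_2$ well-order of the reals and incompactness of $L(Q^{MM})$. Ann. Pure Appl. Logic 59, 1–32 (1993)
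2. Alechina, N., van Lambalgen, M.: Generalized quantification as substructural logic. J. Symb. Logic 61, 1006–1044 (1996)
3. Barwise, J., Kaufmann, M., Makkai, M.: Stationary logic. Ann. Math. Logic 13, 171–224 (1978)
4. Fermüller, C.G., Metcalfe, G.: Giles's game and the proof theory of Łukasiewicz logic. Studia Logica 92, 27–61 (2009)
5. Freiman, R.: Games for hybrid logic: from semantic games to analytic calculi. arXiv preprint (2022)
6. Freiman, R., Olarte, C., Pimentel, E., Fermüller, C.G.: Reasoning about group polarization: from semantic games to sequent systems. arXiv:2405.01322 (2024)
7. Hintikka, J.: Logic, Language-Games and Information. Clarendon Press (1973)
8. Kaufmann, M.: The quantifier "there exist uncountably many" and some of its relatives. In: Barwise, J., Feferman, S. (eds.) Model-Theoretic Logics. Springer (1985)
9. Keisler, H.J.: Logic with the quantifier "there exist uncountably many". Ann. Math. Logic 1, 1–93 (1970)
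10. Kunen, K.: Set Theory: An Introduction to Independence Proofs. North-Holland (1980)
11. van Lambalgen, M.: Natural deduction for generalized quantifiers. In: van der Does, J., van Eijck, J. (eds.) Generalized Quantifier Theory and Applications (1991)
12. Magidor, M., Malitz, J.: Compact extensions of $L(Q)$ (part 1a). Ann. Math. Logic 11, 217–261 (1977)
13. Shelah, S.: Appendix to "Models with second order properties II". Ann. Math. Logic 14, 223–226 (1978)
14. Szabo, M.E.: A cut elimination theorem for stationary logic. Ann. Pure Appl. Logic 33, 181–193 (1987)
15. Todorčević, S.: A construction scheme for non-separable structures. Adv. Math. 313, 564–589 (2017)
16. Velleman, D.: $\omega$-morasses, and a weak form of Martin's axiom provable in ZFC. Trans. Amer. Math. Soc. 285, 617–627 (1984)
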